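# Unbiased Estimation for Unknown Linear Systems: A Variance Threshold and the Value of Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the variance of an unbiased estimator can be in linear system identification. The system has $n$ states, a state matrix of bounded norm, and isotropic Gaussian noise of known level. The data are $N$ roll-outs of length $T_0$ from the origin, which contain $N_0=N(T_0-1)$ informative transitions. For an off-diagonal entry of the state matrix, we prove that every unbiased estimator has variance at least $(1-C_0N_0/n)/N$ at the zero system, where $C_0$ is an absolute constant. One transition per roll-out already gives variance $1/N$ there. Hence, when $N_0\ll n$, the Cramér–Rao bound is too small by a factor of about $T_0-1$. For $N_0\ge42n$, we construct an exactly unbiased estimator with variance $\mathcal O(1/N_0)$ in every entry, for stable and unstable systems and even from one roll-out. In this second regime, bias improves the worst-case mean square error by at most a constant factor. In contrast, for strictly contractive systems and one roll-out of length $\alpha n$ with $\alpha$ small, a biased estimator of the entry is uniformly consistent and no unbiased estimator is.

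## 1 Introduction

Observers for unknown systems are often designed from an estimated model and a bound on its error. Finite-sample bounds for ordinary least squares (OLS) are available for one roll-out and for many [2–5], and have recently been sharpened to match the central limit theorem [6]. They mainly concern matrix norms or prediction error.

Ding et al. [1] work with an interval for each entry of the state matrix $A$, from which they select an observer gain. They argue that finite data do not allow zero bias together with low variance, and propose support vector regression (SVR) with a parameter $\gamma$ to exchange one for the other. Their analysis assigns the mean $A/(1+\gamma)$ to the estimator and counts all $N_0$ transitions as samples. This raises two questions. What is the least variance of any estimator with that mean? When does bias improve the estimate of an entry?

OLS does not answer the first question. It is biased when its regressors depend on earlier noise [7]. For $A=aI$ with $|a|<1$ and one long roll-out, the leading bias is of order $na/T_0$ [8]. Online debiasing reduces such bias but in general leaves a remainder [9].

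The closest lower bounds concern other problems. Lin et al. [10] show that one regression coefficient can be hard to estimate under an adversarially adaptive design, whereas our design is generated by the system itself. General bias–variance inequalities appear in [11], and bounds of Cramér–Rao type for data-driven control appear in [12]. For independent samples, [13,14] study scalar functionals when the dimension exceeds the sample size and the design covariance is unknown. To our knowledge, the optimal order of the unbiased variance for high-dimensional roll-out data has not been determined.

There are two difficulties. An upper bound must remove the bias exactly, without a mixing assumption. A lower bound cannot vary the regressor covariance freely, because that covariance is determined by $A$. We make three contributions.

- **A lower bound with a sharp leading constant.** If $N_0\ll n$, an unbiased estimator of an off-diagonal entry gains asymptotically nothing at $A=0$ from the data after time 2 (Theorem 2).
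- **An unbiased estimator of optimal order.** If $N_0\ge42n$, zero bias and variance $\mathcal O(1/N_0)$ are achieved together, with a constant depending only on $\|A\|$ (Theorem 1 and Corollary 1).
- **Limits on the value of bias.** We give a lower bound for all estimators (Theorem 3), and a regime in which bias gains an unbounded factor (Theorem 4).

**Table 1.** Worst-case error for an off-diagonal entry over $\|A\|\le M$. Implicit constants depend only on $M$, and $C_0=4\times10^4$.

| Regime | Least unbiased variance | Least mean square error |
|---|---|---|
| $N(T_0-1)^2\le n$ | $\asymp1/N$ | $\asymp1/N$ |
| $N_0\le n/(2C_0)$ | $\asymp1/N$ | $\gtrsim\min\{1/N,\ n/N_0^2\}$ |
| $N=1$, $T_0=\lceil\alpha n\rceil$, fixed $0<\alpha\le1/(2C_0)$, $M<1$ | $\ge1/2$ | $\to0$ as $n\to\infty$ |
| $N_0\ge42n$ | $\asymp1/N_0$ | $\asymp1/N_0$ |

Section 2 gives the model and the estimators, and Section 3 bounds their errors. Section 4 treats the lower bound for unbiased estimators, and Section 5 treats biased ones. Section 6 concludes. The proofs are in the appendices.

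**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is a coordinate vector. $\mathbb E_A$ and $\mathbb V_A$ denote mean and variance under the state matrix $A$.

## 2 Problem Setup

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad x_k\in\mathbb R^n,\quad n\ge2.\tag{1}$$

**Assumption 1.** The matrix $A$ is unknown and satisfies $\|A\|\le M$, where $M>0$. The noises $w_k\sim\mathcal N(0,\sigma_w^2I)$ are independent, and $\sigma_w>0$ is known.

We rescale so that $\sigma_w=1$. Stability is assumed only in Theorem 4. Inputs are discussed in Remark 2.

### 2.1 Data Collection

We observe $x_1,\dots,x_{T_0}$ in each of $N\ge1$ independent roll-outs with $x_0=0$ and $T_0\ge2$. The transition out of $x_0$ does not involve $A$, so there are $N_0=N(T_0-1)$ informative transitions.

### 2.2 Estimation Procedure

The first estimator uses one transition per roll-out:
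$$\check A=\frac1N\sum_{\text{roll-outs}}x_2x_1^\top.\tag{2}$$

The second regresses each even-time state on its two neighbours. Over all roll-outs there are $L=N\lfloor(T_0-1)/2\rfloor$ even times $k$ with $2\le k\le T_0-1$. Let $Y\in\mathbb R^{n\times L}$ have the columns $x_k$, and let $Z\in\mathbb R^{2n\times L}$ have the corresponding columns $[x_{k-1};x_{k+1}]$. Set
$$\hat\Phi=YZ^\top(ZZ^\top)^{-1},\qquad \hat\Omega=(L-3n-1)\big[(Y-\hat\Phi Z)(Y-\hat\Phi Z)^\top\big]^{-1}.$$
Split $\hat\Omega\hat\Phi=[\hat H_1,\hat H_2]$ into square blocks and define
$$\hat A=\tfrac12\big(\hat H_1+\hat H_2^\top\big).\tag{3}$$
Conditioning on alternate observations is an old device, used in Ogawara's exact test [15] and Besag's coding method [16].

### 2.3 Performance Measures

By symmetry, all off-diagonal entries are equally hard to estimate, so we consider $A_{12}$. An estimator $h$ is *unbiased* if $\mathbb E_Ah=A_{12}$ whenever $\|A\|\le M$. Define
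$$\mathcal V_M=\inf_{h\text{ unbiased}}\ \sup_{\|A\|\le M}\mathbb V_A(h),\qquad \mathcal R_M=\inf_h\ \sup_{\|A\|\le M}\mathbb E_A(h-A_{12})^2.$$
Clearly $\mathcal R_M\le\mathcal V_M$. Among estimators with the mean $A_{12}/(1+\gamma)$ considered in [1], the least worst-case variance is exactly $\mathcal V_M/(1+\gamma)^2$.

## 3 Estimation Error Bound Analysis

**Theorem 1.** *The following hold for every $A\in\mathbb R^{n\times n}$ and all $i,j$.*

*(i) $\mathbb E_A\check A=A$ and $\mathbb V_A(\check A_{ij})\le(1+2\|A\|^2)/N$.*

*(ii) If $L>5n+4$, then $\mathbb E_A\hat A=A$ and*
$$\mathbb V_A(\hat A_{ij})\le\frac{(1+2\|A\|)^4}{2L-10n-8}.$$
*Part (ii) also holds for arbitrary initial states independent of the noise.*

The proof is in Appendix A.

Part (ii) places no condition on the eigenvalues of $A$. It therefore covers the unstable systems on which OLS from one roll-out is inconsistent [4]. For odd $T_0$ we have $2L=N_0$, so the bound at $A=0$ matches the Cramér–Rao value $1/N_0$ to first order as $N_0/n\to\infty$.

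## 4 Results on the Unbiased Lower Bound

We test an estimator against a combination of high-order derivatives of the likelihood, following Bhattacharyya [17]. The main task is to find a combination of small norm.

Let $K=NT_0$, and let $\xi_i\in\mathbb R^K$ collect all samples of the $i$th state coordinate. Let $J\in\mathbb R^{K\times K}$ delay each roll-out by one step, inserting zero at time 1. The stacked data $\xi=(\xi_1,\dots,\xi_n)$ equal $(I-A\otimes J)^{-1}$ times white noise. Their covariance is
$$\Sigma_A=\sum_{s,t\ge0}A^s(A^\top)^t\otimes J^s(J^\top)^t.\tag{4}$$
Write $\Lambda_A$ for the likelihood ratio with respect to $A=0$.

A *word* is a nonempty string of the letters $\mathsf a$ and $\mathsf b$, which stand for $A$ and $A^\top$. A *piece* is a word of the form $\mathsf a^s\mathsf b^t$. Its *lag* is $s-t$, and its matrix is $P(\mathsf a^s\mathsf b^t)=J^s(J^\top)^t$. A *factorization* $\omega=v_1\cdots v_r$ writes a word as a concatenation of pieces.

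For a word $\omega$ of length $k\le n-1$, take $i_0=1$, $i_k=2$, and distinct $i_1,\dots,i_{k-1}\in\{3,\dots,n\}$. Let $\partial_l$ differentiate in $A_{i_{l-1}i_l}$ if the $l$th letter is $\mathsf a$, and in $A_{i_li_{l-1}}$ if it is $\mathsf b$. Averaging over the index choices, define
$$D_\omega=\operatorname{avg}\ \partial_1\cdots\partial_k\Lambda_A\big|_{A=0}.$$
For a real combination of words $f=\sum f(\omega)\omega$, put $D_f=\sum f(\omega)D_\omega$.

Let $\eta_1,\dots,\eta_n\in\mathbb C^K$ be independent standard complex Gaussian vectors. With the same index convention, define
$$\chi(P_1,\dots,P_r)=\operatorname{avg}\prod_{l=1}^r\eta_{i_{l-1}}^\top P_l\,\eta_{i_l}.$$
There is no complex conjugation in this product.

**Lemma 1.** *For every combination $f$ of words of length at most $n-1$,*
$$\mathbb E_0D_f^2=\mathbb E\Big|\sum_\omega f(\omega)\sum_{\omega=v_1\cdots v_r}\chi\big(P(v_1),\dots,P(v_r)\big)\Big|^2.\tag{5}$$

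The proof is in Appendix B.

**Lemma 2.** *If $r\le n-1$ and the real matrices $P_l$ satisfy $\|P_l\|\le1$, then*
$$\mathbb E|\chi(P_1,\dots,P_r)|^2\le\Big(\min_l\operatorname{rank}P_l\Big)\prod_{l=1}^{r-1}\frac{K+2l}{n-1-l}.$$

The proof is in Appendix C.

Thus each additional piece contributes a factor of about $K/n$, and we want to cancel the factorizations with few pieces. Away from the start of a roll-out, $P(v)$ depends only on the lag of $v$. To record lags, introduce noncommuting variables $g_j$, $j\in\mathbb Z$, each of degree one, and the linear map
$$\Theta(\omega)=\sum_{\omega=v_1\cdots v_r}g_{\operatorname{lag}(v_1)}\cdots g_{\operatorname{lag}(v_r)}.$$
Define the *blocks* $\beta_j=\mathsf a^{j+1}\mathsf b$ for $j\ge0$ and $\beta_j=\mathsf a\mathsf b^{|j|+1}$ for $j<0$.

**Lemma 3.** *There are combinations of words $f_1=\mathsf{aab},f_2,f_3,\dots$ with the following properties.*

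*(i) Every word in $f_\nu$ is a concatenation of $\nu$ blocks and has length at most $4\nu-1$.*

*(ii) The absolute values of the coefficients of $f_\nu$ sum to at most $8^{\nu-1}$.*

*(iii) For every $d\ge1$, the polynomial $\Theta(\mathsf a-f_1-\dots-f_d)$ has no term of degree at most $d$.*

The proof is in Appendix D.

For example, $\mathsf a-\mathsf{aab}$ cancels the direct effect $A_{12}$ against the indirect effect $(AAA^\top)_{12}$. The indirect effect needs time to build up, so the cancellation fails at the first informative transition. That transition supplies the leading term of the next bound.

**Theorem 2.** *Let $C_0=4\times10^4$ and $d=\lceil\log_4T_0\rceil$. Suppose that $\mathbb E_Ah=A_{12}+\mathcal O(\|A\|^{4d})$ as $A\to0$, which holds for every unbiased $h$. Then*
$$\mathbb V_0(h)\ge\max\left\{\frac1{N_0},\ \frac{1-C_0N_0/n}{N}\right\}.$$

The proof is in Appendix E.

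Since $\mathbb V_0(\check A_{12})=1/N$, the second term is asymptotically exact as $N_0/n\to0$.

**Corollary 1.** *Under Assumption 1,*
$$\frac1{2N}\le\mathcal V_M\le\frac{1+2M^2}{N}\qquad\text{if }N_0\le\frac n{2C_0},$$
$$\frac1{N_0}\le\mathcal V_M\le\frac{3(1+2M)^4}{N_0}\qquad\text{if }N_0\ge42n.$$

*Proof.* Only the last upper bound needs comment. If $T_0=2$, then $N_0=N$ and we use (2). Otherwise $2L\ge2N_0/3$ and $10n+8\le14n\le N_0/3$, and we use (3). ∎

**Remark 1.** For $N_0\ge42n$, Chebyshev's inequality gives any fixed entry an interval of confidence $1-\delta$ and radius $(1+2M)^2\sqrt{3/(\delta N_0)}$. The radius in [1, Lemma 2] is at least $(\gamma nM^2/N_0)^{1/4}$.

**Remark 2.** The model of [1] adds $Bu_k$ to (1), with observed independent inputs $u_k\sim\mathcal N(0,\sigma_u^2I_m)$. Our lower bounds remain valid. At $B=0$ the inputs are independent of the states, and averaging an estimator over them preserves its mean without increasing its variance. Theorem 1(ii) applies to the augmented state $[x_k;u_k/\sigma_u]$ of dimension $n+m$, and gives unbiased estimates of both $A$ and $B$.

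## 5 Results on Biased Estimation

We first bound what any estimator can achieve.

**Theorem 3.** *For every $M>0$ there is $c_M>0$ such that, for all $n\ge2$, $N\ge1$ and $T_0\ge2$,*
$$\mathcal R_M\ge c_M\min\left\{\frac1N,\ \frac1{N_0}+\frac n{N_0^2}\right\}.$$

The proof is in Appendix F.

In particular, no estimator attains the rate $1/N_0$ when $N_0/n\to0$ and $T_0\to\infty$. Moreover, $\mathcal R_M\asymp\mathcal V_M$ if $N_0\ge42n$ or $N(T_0-1)^2\le n$. In these two regimes, no tuning of SVR and no other use of bias improves the worst-case order. Between them, bias can be decisive.

**Theorem 4.** *Fix $M<1$ and $\alpha>0$. If $N=1$ and $T_0=\lceil\alpha n\rceil$, then $\mathcal R_M\to0$ as $n\to\infty$. If also $\alpha\le1/(2C_0)$, then $\mathcal V_M\ge1/2$.*

The proof is in Appendix G. It adapts the polynomial estimation idea of Kong and Valiant [13].

## 6 Conclusion

With known isotropic Gaussian noise, the least worst-case unbiased variance for an off-diagonal entry has order $1/N$ when $N_0$ is a small multiple of $n$. It has order $1/N_0$ when $N_0$ is a large multiple of $n$. Above this threshold an exactly unbiased estimator is rate-optimal among all estimators. Below it, bias can make the difference between consistency and inconsistency.

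Three questions remain open.

- Our constants are not optimized, and we do not determine $\mathcal V_M$ for $n/(2C_0)<N_0<42n$. Is there a single critical ratio?
- What is the exact order of $\mathcal R_M$ when $N_0\ll n\ll NT_0^2$?
- Does a similar threshold govern the performance of an observer built from these estimates?

## Appendix

### A Proof of Theorem 1

Since $x_1\sim\mathcal N(0,I)$, the product $(x_2)_i(x_1)_j$ has mean $A_{ij}$ and variance $1+\|A^\top e_i\|^2+A_{ij}^2$. This proves (i).

For (ii), condition on the initial states and put $a=\|A\|$.

*The design matrix.* The data are jointly Gaussian with covariance $\Sigma_A\succeq(1+a)^{-2}I$. Split $Z$ into $Z_1$ and $Z_2$ according to whether $k\equiv0$ or $2\pmod4$, with $L_1$ and $L_2$ columns. No data coordinate occurs twice within $Z_1$. Hence $Z_1$ has the law of $Z'+(1+a)^{-1}G$, where $G$ is a standard Gaussian matrix independent of $Z'$.

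Suppose $L_1>2n+1$. Fix a unit vector $v$ and complete it to an orthonormal basis. In this basis, $1/(v^\top(Z_1Z_1^\top)^{-1}v)$ is the squared distance of the row $v^\top Z_1$ from the span of the other rows. Given $Z'$ and those rows, it is $(1+a)^{-2}$ times a noncentral chi-square variable with $L_1-2n+1$ degrees of freedom. Such a variable stochastically dominates the central one, so
$$\mathbb E(Z_1Z_1^\top)^{-1}\preceq\frac{(1+a)^2}{L_1-2n-1}I.$$
The same argument applies to $Z_2$.

Convexity of the matrix inverse gives $(W_1+W_2)^{-1}\preceq\theta_1^2W_1^{-1}+\theta_2^2W_2^{-1}$ for nonnegative weights summing to one. Choose $\theta_l$ proportional to $(L_l-2n-1)_+$, omitting a term of weight zero. Then
$$\mathbb E(ZZ^\top)^{-1}\preceq\frac{(1+a)^2}{L-4n-2}I.\tag{A.1}$$

*The conditional regression.* Given all odd-time states, the columns $x_k$ of $Y$ are independent. Their densities are proportional to
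$$\exp\big(-\tfrac12\|x_k-Ax_{k-1}\|^2-\tfrac12\|x_{k+1}-Ax_k\|^2\big).$$
Thus $Y$ follows a Gaussian regression on $Z$ with noise covariance $\Omega^{-1}$ and coefficient $\Phi$, where
$$\Omega=I+A^\top A,\qquad\Phi=\Omega^{-1}[A,\ A^\top].$$
Consequently $\hat\Phi=\Phi+\Omega^{-1/2}G'(ZZ^\top)^{-1/2}$, with $G'$ standard Gaussian and independent of $Z$. The residual sum of squares is Wishart with $L-2n$ degrees of freedom and scale $\Omega^{-1}$, and is independent of $(Z,G')$.

Put $q=L-3n>3$. The inverse Wishart moment formulas [18] state that $\mathbb E\hat\Omega=\Omega$ and
$$\operatorname{Cov}(\hat\Omega_{ij},\hat\Omega_{kl})=\frac{2\Omega_{ij}\Omega_{kl}+(q-1)(\Omega_{ik}\Omega_{jl}+\Omega_{il}\Omega_{jk})}{q(q-3)}.\tag{A.2}$$
Therefore $\mathbb E\hat\Omega\hat\Phi=[A,A^\top]$, which proves unbiasedness.

*The variance.* Write $\hat A_{ij}=\operatorname{tr}(F^\top\hat\Omega\hat\Phi)$, where $F=\frac12(e_ie_j^\top+e_je_{n+i}^\top)\in\mathbb R^{n\times2n}$ has $\|F\|_F^2=1/2$. By (A.2),
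$$\mathbb E\,\hat\Omega\Omega^{-1}\hat\Omega=\kappa\Omega,\qquad\kappa=\frac{(q-1)(q+n-1)}{q(q-3)},\qquad\frac1\kappa\ge1-\frac{n+2}{L-2n-1}.$$
Together with (A.1), this gives
$$\mathbb E\,\mathbb V(\hat A_{ij}\mid\hat\Omega,Z)=\kappa\operatorname{tr}\big(F^\top\Omega F\,\mathbb E(ZZ^\top)^{-1}\big)\le\frac{(1+a^2)(1+a)^2}{2(L-5n-4)}.$$

Each column $\phi$ of $\Phi$ satisfies $\phi^\top\Omega\phi\le a^2$. By (A.2) and Cauchy–Schwarz,
$$\mathbb V(e_i^\top\hat\Omega\phi)\le\frac{2\,\Omega_{ii}\,\phi^\top\Omega\phi}{q-3}\le\frac{2a^2(1+a^2)}{L-5n-4}.$$
The conditional mean $\operatorname{tr}(F^\top\hat\Omega\Phi)$ is an average of two such variables, so its variance obeys the same bound. Add the two contributions and use $(1+a^2)(1+2a+5a^2)\le(1+2a)^4$. ∎

### B Proof of Lemma 1

Consider the transform
$$(\mathcal TF)(y)=\mathbb E_0\big[F(\xi)e^{y^\top\xi-\|y\|^2/2}\big].$$
It sends the Hermite polynomial with multi-index $\mu$ to the monomial $y^\mu$. These two families are orthogonal, with squared norms $\mu!$, under the real and complex Gaussian laws respectively. Hence $\mathbb E_0F^2=\mathbb E|(\mathcal TF)(\eta)|^2$ for real polynomials $F$. This is the Segal–Bargmann isometry [19]. Each $D_\omega$ is a polynomial, and
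$$\mathcal T\Lambda_A=\exp\big(\tfrac12y^\top(\Sigma_A-I)y\big).$$

Fix $\omega=\omega_1\cdots\omega_k$ and its indices. Set the entry differentiated by $\partial_l$ equal to $\theta_l$, and set all other entries of $A$ to zero. We need the coefficient of $\theta_1\cdots\theta_k$ in $\mathcal T\Lambda_A$, so we may discard every multiple of any $\theta_l^2$.

Entries of $A^s(A^\top)^t$ are sums over walks on the path $i_0,\dots,i_k$. A walk that repeats no edge is monotone. By (4) and the symmetry of $\Sigma_A$, the exponent therefore reduces to
$$\sum_{p<q}\theta_{p+1}\cdots\theta_q\ y_{i_p}^\top P(\omega_{p+1}\cdots\omega_q)\,y_{i_q},$$
where only subwords that are pieces contribute.

The required coefficient of the exponential is the sum, over factorizations of $\omega$, of the products of these bilinear forms. Each product depends only on the endpoints and the indices at the cuts. Under the average, the indices at the cuts form a uniformly chosen tuple of distinct elements of $\{3,\dots,n\}$. This gives (5). ∎

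### C Proof of Lemma 2

The average defining $\chi$ has $Q=\prod_{l=1}^{r-1}(n-1-l)$ terms. Fix one term. It has $2r$ vector slots, joined in pairs by $P_1,\dots,P_r$.

Multiply this term by the conjugate of the sum of all $Q$ terms, and apply Wick's formula. A contribution is specified by a second index tuple and a bijection between the two sets of slots that preserves coordinate indices. The bijection pulls the matrix pairs of the second term back to a perfect matching of the first term's slots.

This matching determines both the bijection and the second tuple. To recover them, start at the slot with index 1, follow the matching, move to the other slot with the same index, and repeat.

The two matchings on the $2r$ slots form alternating cycles, say $c$ of them. The contribution is a product of $c$ traces of products of the $P_l$ and their transposes. Each trace has modulus at most $K$. A trace containing a matrix of least rank $\rho$ has modulus at most $\rho$. Thus the contribution has modulus at most $\rho K^{c-1}$.

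The sum of $K^c$ over all perfect matchings is $K(K+2)\cdots(K+2r-2)$, by Wick's formula for the $r$th moment of a chi-square variable with $K$ degrees of freedom. Sum over the $Q$ choices of the first term and divide by $Q^2$. ∎

### D Proof of Lemma 3

Every block starts with $\mathsf a$ and ends with $\mathsf b$, and no piece contains $\mathsf{ba}$. A factorization of a concatenation of blocks must therefore cut between consecutive blocks. Hence $\Theta$ is multiplicative on such concatenations, and $\nu$ blocks produce only terms of degree at least $\nu$.

Put $c_j=\Theta(\mathsf a^j)$ for $j>0$, $c_0=g_0$, and $c_j=\Theta(\mathsf b^{|j|})$ for $j<0$. We claim that
$$c_j=\Theta(\beta_j)-\sum_{(p,q)\in S_j}c_pc_q,\qquad S_j=\begin{cases}\{(j+1,-1),(j,0)\},&j>0,\\ \{(1,-1)\},&j=0,\\ \{(1,j-1),(0,j)\},&j<0.\end{cases}\tag{D.1}$$
For $j>0$, sort the factorizations of $\mathsf a^{j+1}\mathsf b$ by their last piece.

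- Those ending in the piece $\mathsf b$ contribute $c_{j+1}c_{-1}$.
- Those ending in the piece $\mathsf{ab}$ contribute $c_jc_0$.
- The others end in $\mathsf a^{s+1}\mathsf b$ with $s\ge1$. Replacing this piece by $\mathsf a^s$ preserves its lag and gives each factorization of $\mathsf a^j$ once. They contribute $c_j$.

For $j<0$, argue in the same way with the first piece. For $j=0$, we have $\Theta(\mathsf{ab})=g_0+g_1g_{-1}$. This proves (D.1).

Define $f_{j,1}=\beta_j$ and, for $\nu\ge2$,
$$f_{j,\nu}=-\sum_{(p,q)\in S_j}\ \sum_{\mu=1}^{\nu-1}f_{p,\mu}f_{q,\nu-\mu},$$
where the product is concatenation. Set $f_\nu=f_{1,\nu}$.

Every $(p,q)\in S_j$ satisfies $|p|+|q|\le|j|+2$. By induction, the words of $f_{j,\nu}$ consist of $\nu$ blocks and have length at most $|j|+4\nu-2$. This proves (i). Since $|S_j|\le2$, the absolute coefficient sum is at most $2^{\nu-1}$ times the $(\nu-1)$th Catalan number. This proves (ii).

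The formal series $F_j=\sum_\nu\Theta(f_{j,\nu})$ have no constant term and satisfy (D.1) in place of the $c_j$. That system has only one solution without constant terms, because it determines each degree from the lower degrees. Hence $F_1=c_1=\Theta(\mathsf a)$. The polynomial in (iii) is therefore $\sum_{\nu>d}\Theta(f_\nu)$, all of whose terms have degree greater than $d$. ∎

### E Proof of Theorem 2

We may assume $\mathbb E_0h^2<\infty$. For $A$ near zero, every derivative of $\Lambda_A$ is bounded by a polynomial in $\xi$ times $e^{\|\xi\|^2/8}$, which is square integrable. We can thus differentiate $\mathbb E_Ah=\mathbb E_0[h\Lambda_A]$ under the expectation.

If $f$ equals $\mathsf a$ plus a combination of words with lengths between $2$ and $\min\{4d-1,n-1\}$, the hypothesis gives $\mathbb E_0[hD_f]=1$. Since $\mathbb E_0h=0$, Cauchy–Schwarz yields
$$\mathbb V_0(h)\ge1/\mathbb E_0D_f^2.\tag{E.1}$$
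The choice $f=\mathsf a$ has $\mathbb E_0D_f^2=\|J\|_F^2=N_0$, which proves the first bound.

The second bound is trivial unless $N_0\le n/C_0$. Assume this, and put
$$\epsilon=5\sqrt{N_0/n}\le1/40,\qquad f=\mathsf a-f_1-\dots-f_d.$$
We have $2d\le T_0$ and $K\le2N_0$. All words of $f$ therefore have length at most $4d-1\le2N_0+1\le n-1$. Every factor arising in Lemma 2 satisfies
$$\frac{K+2l}{n-1-l}\le\frac{6N_0}{n-3N_0}\le(\epsilon/2)^2.$$
Let $\Pi=I-JJ^\top$, the rank-$N$ projection onto time 1. We split the sum in (5) by the number $r$ of pieces.

*The case $r=1$.* Only $\mathsf a$ and $\mathsf{aab}$ contribute. Their contribution is $\chi(J-J^2J^\top)=\chi(J\Pi)$, whose squared $L^2$ norm is $N$.

*The case $2\le r\le d$.* For a piece $v$ of lag $j$, put $\bar P(v)=J^j$ if $j\ge0$ and $\bar P(v)=(J^\top)^{|j|}$ otherwise. By Lemma 3(iii), the sum of all terms with $r$ pieces vanishes when $P$ is replaced by $\bar P$. We subtract this vanishing sum term by term.

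Every piece that occurs lies within one block. Thus $P(v)-\bar P(v)$ is zero or has the form $-J^s\Pi$ or $-\Pi(J^\top)^s$. It has norm at most 1 and rank at most $N$. Replacing the matrices one at a time and applying Lemma 2, each difference has $L^2$ norm at most
$$r\sqrt N(\epsilon/2)^{r-1}\le\sqrt N\epsilon^{r-1}.$$

*The case $r>d$.* Since $\sqrt{T_0}\le2^d\le2^{r-1}$, Lemma 2 bounds the norm of each term by
$$\sqrt K(\epsilon/2)^{r-1}\le\sqrt N\epsilon^{r-1}.$$

A word of $f_\nu$ has $\nu-1$ forced cuts and at most $3\nu-1$ optional cuts. By Lemma 3(ii), the part of (5) with $r\ge2$ has norm at most
$$\sqrt N\Big[\sum_{\nu\ge1}(8\epsilon)^{\nu-1}(1+\epsilon)^{3\nu-1}-1\Big]=\sqrt N\Big[\frac{(1+\epsilon)^2}{1-8\epsilon(1+\epsilon)^3}-1\Big]\le14\epsilon\sqrt N.$$
Here the subtracted 1 removes the one-piece factorization of $\mathsf{aab}$.

Homogeneous polynomials in $\eta$ of different degrees are orthogonal. Therefore
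$$\mathbb E_0D_f^2\le N(1+196\epsilon^2)=N(1+4900N_0/n).$$
Substitution in (E.1) completes the proof. ∎

### F Proof of Theorem 3

We use Le Cam's testing bound. If two priors on $\{\|A\|\le M\}$ have $A_{12}=\delta$ and $A_{12}=-\delta$, and their data laws are within total variation distance $1/2$, then $\mathcal R_M\ge\delta^2/4$.

The data laws of $A=\pm\delta e_1e_2^\top$ have Kullback–Leibler divergence $2\delta^2N_0$. Take $\delta=\min\{M,1/2\}/\sqrt{N_0}$. Pinsker's inequality then gives $\mathcal R_M\gtrsim1/N_0$. It remains to prove
$$\mathcal R_M\gtrsim\min\{1/N,\ n/K^2\}\qquad\text{when }K\le\epsilon n,$$
where $\epsilon\le1/2$ is a positive constant depending only on $M$. Below, $C$ denotes absolute constants.

*The priors.* Let $(u,v)$ be a uniformly random orthonormal pair in $\operatorname{span}(e_3,\dots,e_n)$. Fix a sufficiently small $\kappa\le M/4$. For $0<s\le\kappa$, set
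$$A_\pm=\kappa uv^\top+se_2v^\top\pm e_1(\delta e_2-su)^\top,\qquad\delta=\frac{\kappa s^2}{1+s^2}.$$
Then $\|A_\pm\|\le4\kappa\le M$ and $(A_\pm)_{12}=\pm\delta$. Let $\mathbb P_\pm$ be the data laws averaged over $(u,v)$.

Given $(u,v)$, the vectors
$$(v^\top x_{k-1},\ u^\top x_k,\ e_2^\top x_k,\ e_1^\top x_{k+1}),\qquad0\le k\le T_0+1,$$
are independent across $k$ and across roll-outs. Entries outside times $1,\dots,T_0$ are omitted. All remaining state components are independent white noise.

For $k\ge2$, the third entry has variance $1+s^2$ and the fourth has a fixed variance $\sigma^2=1+\mathcal O(s^2)$. Their covariance is $\pm(\delta(1+s^2)-\kappa s^2)=0$. For $k=0,1$, these moments change by $\mathcal O(s^2)$.

*A common reference law.* Let $\mathbb Q$ make all data entries independent centered Gaussians, with variance $\sigma^2$ in coordinate 1, $1+s^2$ in coordinate 2, and 1 elsewhere. Rescale the data so that $\mathbb Q$ is standard. For either sign, the covariance given $(u,v)$ becomes $I+V\Delta V^\top$, where $V=[e_1,e_2,u,v]\otimes I_K$.

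The matrix $\Delta$ does not depend on $(u,v)$, and $\|\Delta\|\le C\kappa\le1/2$. Partition it according to $(e_1,e_2)$ and $(u,v)$. Each row has at most four nonzero entries, and the entries of the off-diagonal block are $\mathcal O(s)$. Hence
$$\|\Delta_{11}\|_F^2\le CNs^4,\qquad\|\Delta_{12}\|_F^2\le CKs^2,\qquad\|\Delta_{22}\|_F^2\le CK.$$

*The second moment.* Take an independent copy $(u',v')$ with matrix $V'$. Put $O=V^\top V'$ and $\tau=\|[u,v]^\top[u',v']\|$. Gaussian integration gives
$$\mathbb E_{\mathbb Q}(d\mathbb P_\pm/d\mathbb Q)^2=\mathbb E\det(I-\Delta O\Delta O^\top)^{-1/2}.$$
Write $O=SUS$, with $S=\operatorname{diag}(1,1,\sqrt\tau,\sqrt\tau)\otimes I_K$ and $\|U\|\le1$. With $\tilde\Delta=S\Delta S$, the determinant equals $\det(I-\tilde\Delta U\tilde\Delta U^\top)$. The subtracted matrix has norm at most $1/4$ and trace norm at most $\|\tilde\Delta\|_F^2$. Thus
$$\mathbb E_{\mathbb Q}(d\mathbb P_\pm/d\mathbb Q)^2\le\mathbb E\exp\big(C(Ns^4+Ks^2\tau+K\tau^2)\big).$$

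Choose $s^4=\epsilon^2\min\{1/N,n/K^2\}$ with $\epsilon\le\kappa^2$. The exponent is then at most $C\epsilon(1+\sqrt n\,\tau+n\tau^2)$. The spherical cap bound, applied to the four inner products, gives $\mathbb P(\sqrt n\,\tau>t)\le8e^{-t^2/16}$. For small enough $\epsilon$, the second moment is therefore at most $5/4$, uniformly in $n$.

Each $\mathbb P_\pm$ is then within total variation distance $1/4$ of $\mathbb Q$. Le Cam's bound gives $\mathcal R_M\ge\delta^2/4\ge\kappa^2s^4/16$. ∎

### G Proof of Theorem 4

The bound on $\mathcal V_M$ follows from Corollary 1, because $N_0<\alpha n$. We now construct the biased estimator. Put $\lambda=1-M^2$ and $\Gamma=\sum_{j\ge0}A^j(A^\top)^j$, so that $I\preceq\Gamma\preceq\lambda^{-1}I$.

*Reduction to independent samples.* Keep the pairs $(x_{j\ell},x_{j\ell+1})$, $j\ge1$, with $\ell=\lceil\log^2n\rceil$. Given the earlier pairs, $x_{j\ell}$ is Gaussian with mean $A^tx$ and covariance $\Gamma-A^t\Gamma(A^\top)^t$. Here $x$ is the last retained state, or $x_0$, and $t\ge\ell-1$. Its expected Kullback–Leibler divergence from $\mathcal N(0,\Gamma)$ is $\mathcal O(nM^{2\ell-2})$.

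By the chain rule and Pinsker's inequality, the retained pairs are within total variation distance $o(1)$ of independent stationary pairs, uniformly in $A$. We clip the final estimate to $[-1,1]$, which bounds the loss and cannot increase the error. It thus suffices to analyze the unclipped estimate for independent stationary pairs $(x,x^+)$.

*The estimator.* Fix $k$ and form $k$ disjoint batches of equal size $S\asymp n/\log^2n$. For $j<k$, let $\hat\Gamma_j$ average $xx^\top$ over batch $j$. Let $\hat G$ average $x^+x^\top$ over batch $k$. Define
$$z_1=\lambda e_2,\qquad z_{j+1}=\lambda e_2+(I-\lambda\hat\Gamma_j)z_j,\qquad h=e_1^\top\hat Gz_k.$$
Independence gives $\mathbb Ez_j=\Gamma^{-1}(I-(I-\lambda\Gamma)^j)e_2$, so $\|\mathbb Ez_j\|\le1$. Since $\mathbb E\hat G=A\Gamma$ and $0\preceq I-\lambda\Gamma\preceq M^2I$, the bias of $h$ is at most $M^{2k+1}$ in absolute value.

*The variance.* For fixed unit vectors $u,v$, both $u^\top\hat\Gamma_jv$ and $u^\top\hat Gv$ have variance at most $2/(\lambda^2S)$. Let $\sigma_j=\|\operatorname{Cov}(z_j)\|$. Then $\sigma_1=0$ and $\mathbb E\|z_j\|^2\le1+n\sigma_j$. Conditioning on $z_j$ yields
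$$\sigma_{j+1}\le\sigma_j+\frac{2(1+n\sigma_j)}S,\qquad\mathbb V(h)\le\lambda^{-2}\Big[\sigma_k+\frac{2(1+n\sigma_k)}S\Big].$$
It follows that
$$\mathbb V(h)\le\frac{(1+2n/S)^k}{\lambda^2n}=\mathcal O\Big(\frac{\log^{2k}n}{n}\Big),$$
uniformly in $A$. Hence $\limsup_{n\to\infty}\mathcal R_M\le M^{4k+2}$ for every $k$, and so $\mathcal R_M\to0$. ∎
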